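\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\rl}{\rightleftharpoons}

\title{Identifying a Causal Effect by One Formula\\ Is EXPSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect in a linear structural equation model is usually identified by a ratio of polynomials in the covariances, which fails where its denominator vanishes. We show that it is EXPSPACE-complete to decide whether an effect has a formula that never fails as long as the edge parameters are nonzero. For graphs on $m$ vertices, space $2^{O(m^2)}$ suffices, and the exponent $2$ cannot be lowered. The lower bound is unconditional. It holds even when the effect is known to be identifiable, and it extends to smooth formulas near a single covariance matrix.
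\end{abstract}

\section{INTRODUCTION}

Suppose that the observable quantities of a statistical model are polynomials $\bff(\theta)$ in a parameter vector $\theta$, and let $s(\theta)$ be a quantity we wish to estimate. The usual way to identify $s$ is to write it as a ratio $g_0/g_1$ of polynomials in the observables. This says nothing where $g_1=0$, and close to such points the plug-in estimator behaves badly, as with weak instruments (Staiger and Stock, 1997). But $s$ may have many formulas, and one can work where another fails. We call $s$ \emph{regularly identifiable} on a set of parameter values if a single formula works on all of that set.

Garc\'{\i}a-Puente, Spielvogel and Sullivant (2010) showed how to find identification formulas with Gr\"obner bases. A formula with nonvanishing denominator is their certificate that a parameter is identifiable, and not just generically identifiable (their Proposition 3). Some of their computations for linear structural equation models (SEMs) on four variables ran for months. They asked whether such running times are due to choices like the term order, or whether some graphs are intrinsically hard.

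We determine the complexity of deciding whether their certificate exists, for SEMs in which every edge has a nonzero parameter. The input is just a graph and one of its directed edges. The problem is EXPSPACE-complete. It can be solved in space $2^{O(m^2)}$ for graphs on $m$ vertices, and for no $\varepsilon>0$ in space $O(2^{m^{2-\varepsilon}})$. In particular, no graphical criterion that can be checked in polynomial space is both sound and complete for it. The same lower bound holds for a purely statistical question: can the bias in estimating the effect be removed to all orders?

Most earlier work concerns generic identifiability. There are efficient sufficient conditions, such as the half-trek criterion (Foygel, Draisma and Drton, 2012) and auxiliary cutsets (Kumor, Cinelli and Bareinboim, 2020), and a complete method for trees (Gupta and Bl\"aser, 2024). Hollering, Misra and Sturma (2026) find formulas of bounded degree in quasi-polynomial time. Drton, Foygel and Sullivant (2011) characterize the graphs whose parametrization is injective everywhere. Closest to our work, D\"orfler, van der Zander, Bl\"aser and Li\'skiewicz (2024) show that generic identifiability is in PSPACE, and that identifiability at a given covariance matrix is $\forall\rr$-hard and in PSPACE. Since PSPACE $\neq$ EXPSPACE, deciding whether there is a formula that never fails is strictly harder than both problems.

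The proof borrows several ideas. The hard instances come from the construction of Mayr and Meyer (1982), which builds on Lipton (1976); finite congruence classes in this setting are studied by Koppenhagen and Mayr (2001). We prove the version we need. Passing from ideals to parametrizations by Rees algebras is familiar from McCullough and Peeva (2018), and Kayser (2025) shows that membership in arbitrary polynomial subalgebras is EXPSPACE-complete. D\"orfler et al.\ encode equations in two-layer graphs by choosing numerical covariances. We cannot choose the covariances, because a formula is an identity on the whole model. Our main step is to encode exact equations in the graph alone, with $m^{2-o(1)}$ equations on $m$ vertices. This uses progression-free sets in the manner of Ruzsa and Szemer\'edi (1978).

Section 2 sets up the algebra for general polynomial models. Section 3 realizes a class of such models as Gaussian SEMs. Section 4 states and proves the complexity results.

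\section{COMPUTER ALGEBRA FOR REGULAR IDENTIFICATION}

Let $\bff:\rr^d\to\rr^{d'}$ and $s:\rr^d\to\rr$ be polynomial maps with rational coefficients, and let $\bfp$ denote the coordinates on $\rr^{d'}$. The parameter $s$ is \emph{identifiable} on $Z\subseteq\rr^d$ if $\bff(\theta)$ determines $s(\theta)$ for $\theta\in Z$.

A \emph{formula} for $s$ is a pair $g_0,g_1\in\rr[\bfp]$ with
\[
g_1(\bff(\theta))\,s(\theta)=g_0(\bff(\theta))\quad\text{for all }\theta .
\]
Its degree is the larger of the degrees of $g_0$ and $g_1$. It is \emph{valid at} $\theta$ if $g_1(\bff(\theta))\neq0$. The parameter $s$ is \emph{regularly identifiable} on $Z$ if one formula is valid at every point of $Z$.

To rule out formulas we use derivatives. Throughout, smooth means $C^\infty$. An \emph{obstruction} for $s$ at $\theta$ is a finite linear combination $L$ of partial derivatives at $\theta$ such that $L(s)\neq0$, while $L(F\circ\bff)=0$ for every $F$ that is smooth near $\bff(\theta)$. If there is an obstruction, then no smooth $F$ satisfies $s=F\circ\bff$ near $\theta$. In particular, no formula is valid at $\theta$.

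\begin{ex}\label{ex:seed}
Let $\bff(x,w)=(x,\,x^2w)$ and $s=xw$. The formula $p_2/p_1$ is valid where $x\neq0$, and $s=0$ where $x=0$. So $s$ is identifiable on $\rr^2$. It is not regularly identifiable, because $\partial_x\partial_w$ is an obstruction at each point with $x=0$.
\end{ex}

Let $\tilde I\subseteq\rr[q,\bfp]$ be the vanishing ideal of the image of $(s,\bff)$. An \emph{elimination order} is a term order on $\rr[q,\bfp]$ that compares degrees in $q$ first. Garc\'{\i}a-Puente et al.\ compute a Gr\"obner basis of $\tilde I$ for such an order. That basis also decides regular identifiability.

\begin{prop}\label{prop:gb}
Let $g_{1i}\,q-g_{0i}$, for $i=1,\dots,r$, be the elements of degree one in $q$ in a Gr\"obner basis of $\tilde I$ for an elimination order. Then $s$ is regularly identifiable on $Z$ if and only if $g_{11},\dots,g_{1r}$ have no common zero on $\bff(Z)$.
\end{prop}

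\begin{proof}
If there is no common zero, then the formula with numerator $\sum_i g_{1i}g_{0i}$ and denominator $\sum_i g_{1i}^2$ is valid on $Z$.

Conversely, let $(g_0,g_1)$ be a formula, so that $g_1q-g_0\in\tilde I$. The division algorithm writes this polynomial as a sum of multiples of basis elements, each summand having degree at most one in $q$. Comparing coefficients of $q$ shows that $g_1$ lies in the ideal generated by the $g_{1i}$ and the basis elements free of $q$. The latter vanish on $\bff(Z)$. So $g_1$ vanishes at every common zero of the $g_{1i}$ on $\bff(Z)$.
\end{proof}

Our hard instances resemble Example \ref{ex:seed}. A \emph{linear system} consists of \emph{known} variables $x_i$, \emph{hidden} variables $w$, a hidden variable $w_*$ called the \emph{target}, and \emph{forms} $\ell_j$. The forms are linear combinations of the hidden variables with coefficients in $\qq[x]$. We think of $x$ and the values $\ell_j(x,w)$ as observed.

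Let $M$ be the free $\qq[x]$-module on the hidden variables modulo the forms, and let $\mm$ be the ideal generated by the $x_i$. We call the system
\begin{itemize}
\item \emph{solvable} if $w_*=0$ in $M$;
\item \emph{obstructed} if $w_*\notin\mm^KM$ for some $K$;
\item \emph{determined} if $M\otimes\qq(x)=0$ and, for every real value of $x$, the target is a real linear combination of the specialized forms.
\end{itemize}
These properties depend only on the pair $(M,w_*)$, and we call two systems \emph{equivalent} if their pairs are isomorphic. For instance, adding a new hidden variable $u$ and a form $u-\ell$, where $\ell$ involves only old variables, gives an equivalent system.

\begin{prop}\label{prop:obs}
For an obstructed system, consider the map $(c,x,w)\mapsto(c,x,\ell(x,w))$, where $c$ is a vector of further coordinates. At every point with $x=0$, the parameter $w_*$ has an obstruction that involves no derivative in $c$.
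\end{prop}

\begin{proof}
Choose a $\qq$-linear functional $\psi$ on $M/\mm^KM$ with $\psi(w_*)=1$, and extend it to real coefficients. Given a smooth function $g$, form the expression $\sum_w(\partial_wg)\,w$. In each coefficient $\partial_w g$, fix $c$ and the hidden variables at the given point, and take the Taylor polynomial in $x$ of degree $K-1$. Let $L(g)$ be the value of $\psi$ on the result.

Then $L(w_*)=1$. If $g=F(c,x,\ell)$, the chain rule gives $\sum_w(\partial_wg)\,w=\sum_ja_j(x)\ell_j$ with smooth $a_j$. Hence $L(g)=0$.
\end{proof}

\section{GAUSSIAN STRUCTURAL EQUATION MODELS}

Let $G$ be an acyclic mixed graph on $m$ vertices. Its SEM has a matrix $\Lambda$ of direct effects $\lambda_{uv}$, supported on the directed edges $u\to v$. It also has a positive definite error covariance matrix $\Omega$, whose off-diagonal entries $\omega_{uv}$ are supported on the bidirected edges $u\bi v$. The observations are centered Gaussian with covariance matrix
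\[
\Sigma=\bff(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\]
We write $\sigma_{uv}$ or $\sigma(u,v)$ for its entries, and $\mathrm{pa}(v)$ for the parents of $v$. Solving for $\Omega$ gives
\begin{equation}\label{eq:omega}
\omega_{uv}=\sigma_{uv}-\sum_{a}\lambda_{au}\sigma_{av}-\sum_{b}\lambda_{bv}\sigma_{ub}+\sum_{a,b}\lambda_{au}\lambda_{bv}\sigma_{ab},
\end{equation}
where $a$ runs over $\mathrm{pa}(u)$ and $b$ over $\mathrm{pa}(v)$.

Let $\Theta^*$ be the set of parameter values for which every directed and bidirected edge has a nonzero parameter. Let $\theta^1$ be the point at which all edge parameters equal $1$ and all error variances equal $m$. By diagonal dominance, $\theta^1\in\Theta^*$.

\begin{ex}
In the instrumental variable graph, with edges $1\to2$, $2\to3$ and $2\bi3$, we have $\lambda_{23}=\sigma_{13}/\sigma_{12}$ and $\sigma_{12}=\omega_{11}\lambda_{12}$. So $\lambda_{23}$ is regularly identifiable on $\Theta^*$. Restricting to $\Theta^*$ supplies the usual assumption that the instrument is relevant.
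\end{ex}

We now realize linear systems as SEMs. Consider a system whose forms have the shapes
\[
w,\qquad w-w',\qquad x_iw-w',
\]
and in which every variable occurs in some form. It \emph{has $n$ blocks of width $\kappa$} if the forms are divided into blocks numbered $1,\dots,n$ so that:
\begin{itemize}
\item each block has at most $\kappa$ forms and at most one known variable;
\item each known variable occurs in only one block;
\item for each $t$, at most $\kappa$ hidden variables occur both in a block numbered at most $t$ and in a block numbered at least $t$.
\end{itemize}

\begin{prop}\label{prop:graph}
Fix $\kappa$. From a linear system with $n$ blocks of width $\kappa$ one can construct, in polynomial time, a mixed graph $G$ and a directed edge $e$. The graph has $m\le\sqrt n\,2^{O(\sqrt{\log n})}$ vertices, no vertex has both a parent and a child, and the following hold.
\begin{enumerate}
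\item If the system is solvable, then $\lambda_e$ is regularly identifiable on $\Theta^*$.
\item If it is obstructed, then $\lambda_e$ has an obstruction at $\theta^1$.
\item If it is determined, then $\lambda_e$ is identifiable on $\Theta^*$, and all parameters of $G$ are generically identifiable by rational formulas.
\end{enumerate}
\end{prop}

\begin{proof}
All implied constants may depend on $\kappa$.

\medskip\noindent\emph{Step 1: placing the blocks on a grid.}
Behrend (1946) constructs a set $R\subseteq\{1,\dots,\lfloor\nu/2\rfloor\}$ of size $\nu\,2^{-O(\sqrt{\log\nu})}$ with no nonconstant three-term arithmetic progression. His construction takes time polynomial in $\nu$. Call the points $(\alpha,\beta)\in\{1,\dots,\nu\}^2$ \emph{positions}, and let $C$ be the set of positions with $\alpha-\beta\in R$. Since $|C|\ge\nu|R|/2$, we can choose $\nu\le\sqrt n\,2^{O(\sqrt{\log n})}$ with $|C|\ge n$. Moreover,
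\begin{equation}\label{eq:corner}
(\alpha,\beta),\ (\alpha',\beta),\ (\alpha',\beta')\in C\ \text{ and }\ \alpha+\beta=\alpha'+\beta'\quad\Longrightarrow\quad\alpha=\alpha',
\end{equation}
because $\alpha-\beta$, $\alpha'-\beta$, $\alpha'-\beta'$ is a progression with difference $\alpha'-\alpha$.

A \emph{column} is the set of positions with a fixed $\beta$. Walk through the grid column by column, alternately up and down, so that consecutive positions are adjacent. Put the blocks, in order, at the first $n$ points of $C$ on this walk.

\medskip\noindent\emph{Step 2: rewriting the system.}
Replace each hidden variable $w$ by copies $w_\pi$, one for each position $\pi$ on the walk from its first occurrence to its last. For consecutive copies add the form $w_\pi-w_{\pi'}$, called a \emph{link}. Take any copy of $w_*$ as the target. Then replace each form of the block at $\pi$ by the following \emph{local forms}, using new hidden variables $u_h$ at $\pi$ each time:
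\[
\begin{array}{l|l}
w & w_\pi\\
w-w' & u_1-w_\pi,\quad u_1-w'_\pi\\
x_iw-w' & u_1-w_\pi,\quad u_3-w_\pi,\quad (1-x_i)u_1+u_2,\quad u_2+u_3-w'_\pi .
\end{array}
\]
Eliminating the $u_h$ and the extra copies recovers the original forms, so the new system is equivalent to the old one.

Give the copies \emph{type} $0$ and give $u_h$ type $h$. Each position holds $O(1)$ variables and is involved in $O(1)$ forms. The variables of a local form have distinct types, and nonzero types occur only at positions in $C$.

Give each variable a \emph{label} $\tau$ from a set of size $O(1)$, so that position, type and label determine the variable. We can give all copies of $w$ the same label. Indeed, the copies of each $w$ fill an interval of the walk, and each position lies in at most $\kappa$ of these intervals, so a greedy coloring of the intervals uses at most $\kappa$ colors.

\medskip\noindent\emph{Step 3: the graph.}
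Create vertices $a_{\alpha h}$ for $h=0,1,2,3$ and vertices $b_\beta$. We call these \emph{causes}. Also create the following \emph{instruments}. Each instrument $o$ comes with a set $N(o)$ of causes, and for the first three kinds each member of $N(o)$ has a sign.
\[
\begin{array}{l|l|l|l}
o & N(o) & \text{signs} & \text{forms assigned to } o\\ \hline
o^+_\alpha & a_{\alpha0},a_{\alpha1},a_{\alpha2},a_{\alpha3} & -,+,+,+ & \text{local forms at }(\alpha,\beta)\text{ without }x\\
o^a_\alpha & a_{\alpha0},a_{\alpha+1,0} & +,- & \text{links of }(\alpha,\beta),(\alpha+1,\beta)\\
o^b_\beta & b_\beta,b_{\beta+1} & +,- & \text{links of }(\alpha,\beta),(\alpha,\beta+1)\\
o^\times_\gamma & \text{see below} & & (1-x_i)u_1+u_2\text{ at }(\alpha,\gamma-\alpha)
\end{array}
\]
The set $N(o^\times_\gamma)$ consists of $a_{\alpha1}$ and $a_{\alpha2}$ for all $\alpha$ such that $(\alpha,\gamma-\alpha)$ holds a block with a known variable. Causes and instruments have no parents. The remaining vertices are sinks of two kinds.

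The sinks $j=j_{\alpha h\tau}$ store the hidden variables. For the variable with position $(\alpha,\beta)$, type $h$ and label $\tau$, draw the edge $b_\beta\to j_{\alpha h\tau}$. Put $a(j)=a_{\alpha h}$. Let $e$ be the edge that stores the target. For each link between columns $\beta$ and $\beta+1$, both variables are stored at the same sink $j$. Call the pair $\{j,o^b_\beta\}$ the \emph{reading} of this link.

The sinks $k$ handle the other forms, each of which lies within one column. Color the forms of column $\beta$ with $O(1)$ colors, so that forms of equal color involve disjoint sets of positions. For each column $\beta$ and each color create a sink $k$, and put $b(k)=b_\beta$. For each form of this column and color, do the following.
\begin{itemize}
\item For each variable of the form, stored at the sink $j$, draw the edge $a(j)\to k$ and call $\{k,j\}$ a \emph{tie}.
\item Call $\{k,o\}$ the \emph{reading} of the form, where $o$ is its instrument.
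\end{itemize}
No edge into $k$ is drawn twice, so these edges correspond bijectively to the ties at $k$. Distinct forms have distinct readings.

We claim that for a reading $\{k,o\}$, the set $\mathrm{pa}(k)\cap N(o)$ consists exactly of the parents drawn for its form. These parents lie in $N(o)$ by the table. For $o^+_\alpha$ and $o^a_\alpha$ there are no others, since the other forms of $k$ involve other positions. Now let $o=o^\times_{\alpha+\beta}$, with the form at $(\alpha,\beta)\in C$, and let $a_{\alpha'h}\in\mathrm{pa}(k)\cap N(o)$. Membership in $N(o)$ gives $h\ne0$ and $(\alpha',\alpha+\beta-\alpha')\in C$. Membership in $\mathrm{pa}(k)$ then gives $(\alpha',\beta)\in C$. So $\alpha'=\alpha$ by \eqref{eq:corner}, which proves the claim.

Finally, join \emph{every} pair of vertices by a bidirected edge, except for:
\begin{itemize}
\item[(a)] the pairs $\{a_{\alpha h},b_\beta\}$;
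\item[(b)] the pairs $\{k,b_\beta\}$ with $b_\beta\neq b(k)$, and $\{j,a_{\alpha h}\}$ with $a_{\alpha h}\neq a(j)$;
\item[(c)] the pairs consisting of an instrument $o$ and a cause outside $N(o)$;
\item[(d)] the ties and the readings.
\end{itemize}
The graph has $O(\nu)$ vertices.

\medskip\noindent\emph{Step 4: the parametrization.}
Each $\sigma_{uv}$ equals $\omega_{uv}$ plus a polynomial in $\Lambda$ and in entries of $\Omega$ that have fewer sinks among their two indices. Hence $\Lambda$ and the $\sigma_{uv}$ with $u=v$ or $u\bi v$ form a system of polynomial coordinates on the parameter space. The other covariances follow from \eqref{eq:omega} with $\omega_{uv}=0$. They vanish for the pairs in (a), (b) and (c). For a tie $\{k,j\}$ and for a reading $\{v,o\}$ we get
\begin{align}
\sigma_{kj}&=\lambda_{a(j),k}\,\sigma(a(j),j)+\lambda_{b(k),j}\,\sigma(b(k),k),\label{eq:tie}\\
\sigma_{vo}&=\sum_{u\in\mathrm{pa}(v)\cap N(o)}\lambda_{uv}\,\sigma_{uo}.\label{eq:read}
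\end{align}

Let $U$ be the set of edges $k\bi b(k)$, $j\bi a(j)$, and $o\bi u$ with $u\in N(o)$. For these edges $\sigma_{uv}=\omega_{uv}$, by \eqref{eq:omega} and (a). So their covariances never vanish on $\Theta^*$.

Let $T$ be $U$ without the edges at the instruments $o^\times_\gamma$. Then $T$ is a forest: the $o^+_\alpha$ and $o^a_\alpha$ join the $a_{\alpha h}$ into a tree, the $o^b_\beta$ join the $b_\beta$ into a path, and the sinks are leaves. Let $\epsilon_{uv}=\pm1$ be the sign in the table for edges of $T$ at instruments, and $\epsilon_{uv}=1$ for edges of $T$ at sinks. Put $\eta_v=1$ at one vertex of each component of $T$, including isolated vertices, and define the other $\eta_v$ by
\[
\sigma_{uv}=\epsilon_{uv}\eta_u\eta_v\qquad\text{for } u\bi v\in T.
\]
Up to sign, each $\eta_v$ is a Laurent monomial in the covariances on $T$. Now rescale:
\[
\tilde\sigma_{uv}=\frac{\sigma_{uv}}{\eta_u\eta_v},\qquad
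\tilde\lambda_{uv}=\frac{\eta_u}{\eta_v}\lambda_{uv}.
\]
Equations \eqref{eq:tie} and \eqref{eq:read} hold for the rescaled quantities, and $\tilde\sigma_{uv}=\epsilon_{uv}$ on $T$. For the known variable $x_i$ at position $(\alpha,\beta)$, define
\[
x_i=1-\frac{\tilde\sigma(o^\times_{\alpha+\beta},a_{\alpha1})}{\tilde\sigma(o^\times_{\alpha+\beta},a_{\alpha2})}
=1-\frac{\sigma(o^\times_{\alpha+\beta},a_{\alpha1})\,\sigma(o^+_\alpha,a_{\alpha2})}{\sigma(o^\times_{\alpha+\beta},a_{\alpha2})\,\sigma(o^+_\alpha,a_{\alpha1})}.
\]
Use $x_i$ as a coordinate in place of $\sigma(o^\times_{\alpha+\beta},a_{\alpha1})$, and let $c$ denote the remaining $\sigma_{uv}$ with $u=v$ or $u\bi v$. Then $(c,x,\tilde\lambda)$ are smooth coordinates on $\Theta^*$, the $\eta_v$ depend only on $c$, and $x=0$ at $\theta^1$.

Define a linear system with known variables $x$, hidden variables $\tilde\lambda$ and target $\tilde\lambda_e$. Its forms $\ell$ are the rescaled covariances of the ties and the readings, except that the reading of a form $(1-x_i)u_1+u_2$ at $(\alpha,\beta)$ is divided by $\tilde\sigma(o^\times_{\alpha+\beta},a_{\alpha2})$.

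By \eqref{eq:tie}, a tie gives the form $\tilde\lambda_{a(j),k}+\tilde\lambda_{b(k),j}$. Use these forms to eliminate the edges into the sinks $k$, and identify each remaining $\tilde\lambda$ with the variable stored on its edge. By \eqref{eq:read}, the table of signs and the claim in Step 3, the reading of each form of Step 2 becomes that form, up to sign. So this system is equivalent to the given one. We have also shown two facts.
\begin{itemize}
\item[(A)] Each of $x_i$, $\ell_j$ and $\eta_v^{\pm1}$ is a polynomial in $\Sigma$ divided by a monomial in the covariances on $U$.
\item[(B)] Each nonzero entry of $\Sigma$ is, up to sign, a Laurent monomial in $c$ times one of $1$, $1-x_i$ or $\ell_j$. Only covariances on $U$ have negative exponents.
\end{itemize}

\medskip\noindent\emph{Step 5: conclusion.}
If the system is solvable, then $\tilde\lambda_e=\sum_ja_j(x)\ell_j$ with polynomials $a_j$. By (A), $\lambda_e$ has a formula whose denominator is a monomial in the covariances on $U$. It is valid on $\Theta^*$.

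If the system is obstructed, take $L$ at $\theta^1$ from Proposition \ref{prop:obs}. By (B), a smooth function of $\Sigma$ is a smooth function of $(c,x,\ell)$, so $L$ annihilates it. Since $\lambda_e$ is $\tilde\lambda_e$ times a nonvanishing function of $c$, we have $L(\lambda_e)\ne0$.

Suppose that the system is determined. On $\Theta^*$, the matrix $\Sigma$ determines $x$, $\ell$ and $\eta$ by (A), and hence determines $\lambda_e$. Every $\tilde\lambda_{uv}$ is a $\qq(x)$-linear combination of the forms. So $\Lambda$, and by \eqref{eq:omega} also $\Omega$, is generically a rational function of $\Sigma$.
\end{proof}

\section{COMPLEXITY RESULTS}

Recall that EXPSPACE is the class of problems decidable in space $2^{n^{O(1)}}$ on inputs of length $n$. Hardness refers to polynomial-time many-one reductions.

\begin{thm}\label{thm:main}
Given an acyclic mixed graph on $m$ vertices and a directed edge $e$, consider the problem of deciding whether $\lambda_e$ is regularly identifiable on $\Theta^*$.
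\begin{itemize}
\item[(i)] The problem is EXPSPACE-complete.
\item[(ii)] It can be decided in space $2^{O(m^2)}$. For no $\varepsilon>0$ can it be decided in space $O(2^{m^{2-\varepsilon}})$.
\item[(iii)] Both statements also hold for deciding whether $\lambda_e$ has a formula valid at the single point $\theta^1$.
\item[(iv)] The lower bounds hold under the following promise. All parameters are generically identifiable by rational formulas, $\lambda_e$ is identifiable on $\Theta^*$, and either $\lambda_e$ is regularly identifiable on $\Theta^*$ or it has an obstruction at $\theta^1$.
\end{itemize}
\end{thm}

By (iv), the lower bounds persist if formulas may be arbitrary analytic or smooth functions. They also persist if $\Theta^*$ is replaced by any open subset containing $\theta^1$, for instance by requiring all edge parameters to be positive. In our graphs $\lambda_e$ is also a total effect and a path-specific effect, so the lower bounds apply to those effects too.

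\subsection{THE UPPER BOUND}

We follow the approach of K\"uhnle and Mayr (1996), which combines a degree bound with parallel linear algebra.

\begin{prop}\label{prop:test}
Let $Z=\Theta^*$ or $Z=\{\theta^1\}$. Given $G$, $e$ and $\Delta\geq2$, one can decide in space $(m+\log\Delta)^{O(1)}$ whether, at every point of $Z$, some formula for $\lambda_e$ of degree at most $\Delta$ is valid.
\end{prop}

\begin{proof}
There are $O(m^2)$ parameters and covariances, and each $\sigma_{uv}$ has degree less than $2m$. So the formulas of degree at most $\Delta$ form the kernel of an integer matrix of total bit size at most $P=(m\Delta)^{O(m^2)}$. Its entries are coefficients of products of at most $\Delta+1$ of the polynomials $\sigma_{uv}$ and $\lambda_e$. Kronecker substitution reduces these to products of integers with $P^{O(1)}$ bits.

Such products, and a basis of the kernel, are computed by uniform circuits of size $P^{O(1)}$ and depth $(\log P)^{O(1)}$ (Borodin, von zur Gathen and Hopcroft, 1982; Mulmuley, 1987). The same holds for $\delta\circ\bff$, where $\delta$ is the sum of the squares of the denominators in the basis.

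It remains to decide whether $\delta\circ\bff$ has a zero on $Z$. For $Z=\{\theta^1\}$ this is an evaluation. For $Z=\Theta^*$ it is an existential sentence over the reals with $O(m^2)$ variables and $O(m^2)$ polynomials of degree $O(m\Delta)$. Renegar (1992, Theorem 1.1) decides existential sentences in parallel time polynomial in the number of variables and in the logarithms of the degree, the number of polynomials and the coefficient length. Here that time is $(\log P)^{O(1)}$. Finally, parallel time $t$ can be simulated in space $t^{O(1)}$ (Borodin, 1977).
\end{proof}

Dub\'e (1990) proved that an ideal in $N$ variables generated in degree at most $d$ has, for every term order, a Gr\"obner basis of degree at most $2(d^2/2+d)^{2^{N-1}}$. Apply this to the ideal generated by $q-\lambda_e$ and the $p_{uv}-\sigma_{uv}(\theta)$, with a lexicographic order in which $\theta\succ q\succ\bfp$. Eliminating $\theta$ gives a Gr\"obner basis of $\tilde I$ of degree at most $\Delta=2^{2^{O(m^2)}}$. By Proposition \ref{prop:gb} and its proof, the test of Proposition \ref{prop:test} with this $\Delta$ decides regular identifiability on $Z$. This proves the upper bounds in Theorem \ref{thm:main}.

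\subsection{THE LOWER BOUND}

A \emph{counter system} has finitely many \emph{states}, finitely many commuting variables called \emph{counters}, and \emph{rules} $z\mu\rl z'\mu'$. Here $z,z'$ are states and $\mu,\mu'$ are monomials in the counters. A \emph{configuration} is a state times a monomial. The \emph{configuration graph} is undirected, and joins $z\mu\mu''$ to $z'\mu'\mu''$ for every rule and every monomial $\mu''$. A \emph{power rule} of exponent $E$ is a rule $z\rl z'y^E$, where $y$ is a counter.

The next proposition is a form of the squaring step of Mayr and Meyer (1982).

\begin{prop}\label{prop:square}
Suppose that a counter system contains power rules $z_i\rl z_i'y_i^{E^2}$ for $i=1,\dots,k$. Introduce new states $S,A,F,S',A',F'$ and new counters $d_1,\dots,d_4,r_1,\dots,r_k$, and replace these rules by
\begin{gather*}
z_i\rl Sr_i,\qquad Fr_i\rl z_i',\qquad A'd_2r_i\rl A'd_3r_iy_i\qquad(i=1,\dots,k),\\
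Ad_1\rl S',\qquad F'\rl Ad_4,\\
S\rl Ad_1^E,\qquad S'\rl A'd_2^E,\qquad F'\rl A'd_3^E,\qquad F\rl Ad_4^E .
\end{gather*}
Then each component of the old configuration graph becomes a component of the new one by subdividing edges and attaching at most $k$ finite paths at each vertex. All added configurations have new states.
\end{prop}

\begin{proof}
For the moment allow negative powers of $y_i$, and let $\mu$ be a monomial in the old counters. From $z_i\mu$ the new rules lead through $Sr_i\mu$ to the configurations
\[
A\,r_i\,d_1^{E-u}d_4^{u}\,y_i^{uE}\mu\qquad(u=0,\dots,E),
\]
and then through state $F$ to $z_i'y_i^{E^2}\mu$. The passage from $u$ to $u+1$ goes through state $S'$, then through
\[
A'\,r_i\,d_1^{E-u-1}d_4^{u}\,d_2^{E-v}d_3^{v}\,y_i^{uE+v}\mu\qquad(v=0,\dots,E),
\]
and then through state $F'$.

Each interior configuration of this path has no neighbors off the path. In state $A$, the moves to $S$, $F'$, $S'$ and $F$ require $u=0$, $u>0$, $u<E$ and $u=E$ respectively, so exactly two are possible. The same holds in state $A'$, with $v$ in place of $u$. In each of the other new states exactly two moves are possible, because $r_i$ is the only one of $r_1,\dots,r_k$ present.

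Every use of a new rule at an old configuration enters one end of such a path. The exponent of $y_i$ is nondecreasing along the path. So when negative powers are forbidden again, either the whole path survives and subdivides an old edge, or only a final segment survives, attached at its end in state $z_i'$.
\end{proof}

\begin{prop}\label{prop:machine}
Let $\mathcal L\subseteq\{0,1\}^*$ be decidable in space $O(2^n)$. There are a constant $\kappa$ and a polynomial-time map from words of length $n$ to determined linear systems with $O(n)$ blocks of width $\kappa$. The system is solvable if the word is in $\mathcal L$, and obstructed otherwise.
\end{prop}

\begin{proof}
\emph{A counter machine.} Storing the two halves of a Turing tape as integers gives a deterministic machine that decides $\mathcal L$ with three registers (Fischer, Meyer and Rosenberg, 1968). The registers start at zero and stay below $E=2^{2^{n+c}}$, for a constant $c$. The machine reads its input once, from left to right, with an end marker in place $n+1$. It halts in an accepting state $z_{\rm acc}$ or in a rejecting state. Each other state $z$ has one instruction.

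Encode the value $v$ of register $i$ by $y_i^v\bar y_i^{E-v}$, and the position $t$ of the input head by a counter $h_t$, for $1\le t\le n+2$. Translate the instruction of $z$ as follows.
\begin{itemize}
\item Increment register $i$ and go to $z'$: the rule $z\bar y_i\rl z'y_i$.
\item If register $i$ is positive, decrement it and go to $z'$, and otherwise go to $z''$: the rules $zy_i\rl z'\bar y_i$, \ $z\bar y_i^E\rl\hat z$ and $\hat z\rl z''\bar y_i^E$, with a new state $\hat z$.
\item Read a symbol: the rules $zh_t\rl z^{(t)}h_{t+1}$ for $t\le n+1$, where $z^{(t)}$ is the state chosen on the $t$-th symbol of the given input.
\end{itemize}
Add new states $z_0,\dots,z_3$, rules $z_{i-1}\rl z_i\bar y_i^E$ for $i=1,2,3$, and the rule $z_3\rl z_{\rm start}h_1$, where $z_{\rm start}$ is the initial state.

Call the total degree in $y_i,\bar y_i$ the \emph{load} of register $i$. A configuration in a state of the machine is \emph{proper} if all loads equal $E$ and it has degree one in the $h_t$. In state $\hat z$ we require the same, except that the tested register has load zero. In state $z_i$ we require that registers $1,\dots,i$ have load $E$, that the others have load zero, and that no $h_t$ occurs.

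There are finitely many proper configurations, and the rules preserve properness in both directions. Read from left to right, at most one rule applies to each proper configuration. So a component of proper configurations contains at most one configuration without a successor. Let $W$ be the component of $z_0$. The successors of $z_0$ follow the computation to a halting configuration, and no halting configuration has a successor. Hence $W$ is finite, and it contains a configuration in state $z_{\rm acc}$ exactly when the word is in $\mathcal L$.

\medskip\noindent\emph{The target.} Add a state $w_*$, a counter $x_0$, and the rules
\begin{equation}\label{eq:target}
w_*\rl z_0x_0,\qquad w_*x_0\rl z_{\rm acc}.
\end{equation}
If the word is in $\mathcal L$, the component of $w_*$ meets the state $z_{\rm acc}$. Otherwise this component is $\{w_*\}\cup x_0W$, which is finite and avoids $z_{\rm acc}$.

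Apply Proposition \ref{prop:square} to the power rules of exponent $E$, then to the four new power rules, and so on. After $n+c$ rounds the exponent is $2$, and all monomials in the rules have degree at most $3$. The component of $w_*$ still meets $z_{\rm acc}$ in the first case, and is still finite and avoids $z_{\rm acc}$ in the second. Delete all states not connected to $w_*$ by a sequence of rules, together with their rules. This leaves the component unchanged.

\medskip\noindent\emph{The linear system.} Take the counters that occur in rules as known variables and the states as hidden variables, with target $w_*$. The forms are $z_{\rm acc}$ and the differences $z\mu-z'\mu'$ of the two sides of each rule.

Adjacent configurations are equal in $M$. So if the word is in $\mathcal L$, then $w_*$ equals a multiple of $z_{\rm acc}=0$, and the system is solvable.

Otherwise, let $\psi$ send an element of the free module to the sum of its coefficients over the component of $w_*$. Then $\psi$ vanishes on all multiples of the forms, and $\psi(w_*)=1$. As the component is finite, $\psi$ also vanishes on all configurations of large degree. So the system is obstructed.

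In both cases every state is connected to $z_{\rm acc}$ by rules, so $M\otimes\qq(x)=0$. By \eqref{eq:target}, we have $w_*=x_0z_0$ and $x_0w_*=0$ in $M$. So $w_*$ vanishes after every specialization of the known variables, whether or not $x_0$ becomes zero. The system is therefore determined.

\medskip\noindent\emph{The blocks.} Divide the forms into $O(n)$ groups, in the following order. First come $n+1$ groups holding the reading rules for $t=1,\dots,n+1$, with $z_3\rl z_{\rm start}h_1$ in the first. Next comes one group holding all other forms not created by Proposition \ref{prop:square}. Then comes one group for each round of that proposition.

Each group has $O(1)$ forms. Each counter occurs only within two consecutive groups. The same holds for each state, apart from the $O(1)$ states present before the first round.

Build the two sides of each rule one factor at a time, using new hidden variables and forms $x_iw-w'$. The rule itself then becomes a form $w-w'$, and the system is equivalent to the previous one. For each group, make one block of its forms without known variables. For each counter that first occurs in this group, make one further block, holding all forms that contain the counter. Each block has $O(1)$ forms. With $O(1)$ exceptions, each hidden variable occurs only in blocks belonging to three consecutive groups. So the width is bounded.
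\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the lower bounds remain. Let $\mathcal L$ be decidable in space $O(2^n)$. Propositions \ref{prop:machine} and \ref{prop:graph} map a word of length $n$, in polynomial time, to a pair $(G,e)$ with $m\le n^{1/2+o(1)}$ that satisfies the promise in (iv). The effect $\lambda_e$ is regularly identifiable on $\Theta^*$ if the word is in $\mathcal L$, and has an obstruction at $\theta^1$ otherwise.

By padding, some such $\mathcal L$ is EXPSPACE-complete, which proves hardness. By the space hierarchy theorem, some such $\mathcal L$ cannot be decided in space $O(2^{n/2})$. Since $m^{2-\varepsilon}=o(n)$, an algorithm using space $2^{O(m^{2-\varepsilon})}$ would decide it within that bound.
\end{proof}

\subsection{TERM ORDERS AND BIAS}

We first apply the theorem to the question about term orders raised by Garc\'{\i}a-Puente et al. The exponent below matches Dub\'e's upper bound.

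\begin{cor}
For every $\varepsilon>0$ there are infinitely many pairs $(G,e)$ such that $\lambda_e$ is regularly identifiable on $\Theta^*$, but every formula valid at $\theta^1$ has degree greater than $2^{2^{m^{2-\varepsilon}}}$. For these pairs and every elimination order, each Gr\"obner basis of $\tilde I$ has an element of degree greater than this bound.
\end{cor}

\begin{proof}
We may assume that $\varepsilon<1$ is rational. Suppose that only finitely many pairs had the first property. Apart from these, Proposition \ref{prop:test} with $Z=\{\theta^1\}$ and $\log_2\log_2\Delta=\lceil m^{2-\varepsilon}\rceil$ would decide the instances in the proof of Theorem \ref{thm:main} in space $2^{O(m^{2-\varepsilon})}$. We have seen that this is impossible. The second statement holds because, by Proposition \ref{prop:gb}, the Gr\"obner basis contains a formula valid at $\theta^1$.
\end{proof}

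The lower bound can also be stated without mention of formulas. Say that the bias for $\lambda_e$ is \emph{removable} at $\theta^1$ if there is a neighborhood $Z$ of $\theta^1$ with the following property. For every $k$ there is a uniformly bounded sequence of estimators $T_N$, based on $N$ independent observations, such that
\[
\sup_{\theta\in Z}\,\bigl|\mathbb E_\theta T_N-\lambda_e\bigr|=O(N^{-k}).
\]

\begin{cor}
Deciding whether the bias for $\lambda_e$ is removable at $\theta^1$ is EXPSPACE-hard. For no $\varepsilon>0$ can it be done in space $O(2^{m^{2-\varepsilon}})$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}(iv), it suffices to show that a formula valid at $\theta^1$ makes the bias removable, and that an obstruction prevents this.

Given the formula, choose a smooth function $F$ of compact support that agrees with it near $\bff(\theta^1)$. Let $S_N$ be the average of $XX^T$ over $N$ observations $X$. The central moments of $S_N$ of positive order are polynomials in $1/N$ without constant term, and $\mathbb E\|S_N-\Sigma\|^{2k}=O(N^{-k})$. Taylor's theorem therefore gives
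\[
\mathbb E_\theta F(S_N)=\lambda_e+\sum_{j=1}^{k-1}c_j(\Sigma)N^{-j}+O(N^{-k}),
\]
uniformly near $\theta^1$. A fixed affine combination of these estimators at the sample sizes $i\lfloor N/k\rfloor$, for $i=1,\dots,k$, cancels the sum. This is the classical extrapolation behind the higher-order jackknife (Schucany, Gray and Owen, 1971).

Now let $L$ be an obstruction of order at most $K$, and let $T_N$ be uniformly bounded. The function $F_N(\Sigma)=\mathbb E_\Sigma T_N$ is smooth on the positive definite cone. Differentiating the product of $N$ Gaussian densities shows that its derivatives of order $j$ are $O(N^j)$ near $\bff(\theta^1)$. The bias $b_N=F_N\circ\bff-\lambda_e$ satisfies $|L(b_N)|=|L(\lambda_e)|>0$.

On a small ball of radius $\rho$ about $\theta^1$, the bias differs from its Taylor polynomial of degree $K$ by $O(\rho^{K+1}N^{K+1})$. The coefficients of a polynomial of degree at most $K$ are $O(\rho^{-K})$ times its supremum on this ball. Hence
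\[
|L(\lambda_e)|=O\Bigl(\rho^{-K}\sup_Z|b_N|+\rho N^{K+1}\Bigr).
\]
Taking $\rho=N^{-K-2}$ shows that $\sup_Z|b_N|$ is at least a positive constant times $N^{-K(K+2)}$ for large $N$. So the bias is not removable.
\end{proof}

\section{DISCUSSION}

We have shown that deciding whether a causal effect is identified by one formula requires exponential space, and we have found the exponent up to a lower-order term. Identifiability on $\Theta^*$ is itself a universal sentence over the reals of polynomial size, so it can be decided in polynomial space (Canny, 1988). Thus a nonvanishing denominator is an incomplete certificate of identifiability, and its existence is provably harder to decide than the property it certifies. No choice of term order avoids this cost.

The results have limits. The lower bounds concern formulas that must be valid at prescribed points, and they do not apply to generic identifiability. They cover $\Theta^*$ and single points, but not the whole parameter space, on which edge parameters may vanish. Our obstructions can have very high order, so they need not prevent first-order asymptotic inference. Finally, our graphs have many bidirected edges and are far larger than the four-vertex examples that prompted the question. It would be useful to know the complexity for graphs of bounded degree, and to find natural classes of graphs on which regular identifiability has a graphical description.

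\subsubsection*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 331--332.

Borodin, A. (1977). On relating time and space to size and depth. \emph{SIAM J. Comput.} 6, 733--744.

Borodin, A., von zur Gathen, J. and Hopcroft, J. (1982). Fast parallel matrix and GCD computations. \emph{Information and Control} 52, 241--256.

Canny, J. (1988). Some algebraic and geometric computations in PSPACE. \emph{Proc. STOC}, 460--467.

D\"orfler, J., van der Zander, B., Bl\"aser, M. and Li\'skiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. \emph{Ann. Statist.} 39, 865--886.

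Dub\'e, T. W. (1990). The structure of polynomial ideals and Gr\"obner bases. \emph{SIAM J. Comput.} 19, 750--773.

Fischer, P. C., Meyer, A. R. and Rosenberg, A. L. (1968). Counter machines and counter languages. \emph{Math. Systems Theory} 2, 265--283.

Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. \emph{Ann. Statist.} 40, 1682--1713.

Garc\'{\i}a-Puente, L. D., Spielvogel, S. and Sullivant, S. (2010). Identifying causal effects with computer algebra. \emph{Proc. UAI}. arXiv:1007.3784.

Gupta, A. and Bl\"aser, M. (2024). Identification for tree-shaped structural causal models in polynomial time. \emph{Proc. AAAI}.

Hollering, B., Misra, P. and Sturma, N. (2026). Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

Kayser, L. (2025). Computational complexity of polynomial subalgebras. \emph{Proc. ISSAC}.

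Koppenhagen, U. and Mayr, E. W. (2001). An optimal algorithm for constructing the reduced Gr\"obner basis of binomial ideals, and applications to commutative semigroups. \emph{J. Symbolic Comput.} 31, 259--276.

K\"uhnle, K. and Mayr, E. W. (1996). Exponential space computation of Gr\"obner bases. \emph{Proc. ISSAC}, 63--71.

Kumor, D., Cinelli, C. and Bareinboim, E. (2020). Efficient identification in linear structural causal models with auxiliary cutsets. \emph{Proc. ICML}.

Lipton, R. J. (1976). The reachability problem requires exponential space. Technical Report 62, Yale University.

Mayr, E. W. and Meyer, A. R. (1982). The complexity of the word problems for commutative semigroups and polynomial ideals. \emph{Adv. Math.} 46, 305--329.

McCullough, J. and Peeva, I. (2018). Counterexamples to the Eisenbud--Goto regularity conjecture. \emph{J. Amer. Math. Soc.} 31, 473--496.

Mulmuley, K. (1987). A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. \emph{Combinatorica} 7, 101--104.

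Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.} 13, 255--299.

Ruzsa, I. Z. and Szemer\'edi, E. (1978). Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai} 18, 939--945.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.

Staiger, D. and Stock, J. H. (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65, 557--586.

}

\end{document}
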